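\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bi}{\mathbf{i}}
\begin{document}

\begin{center}
{\Large\textbf{Schoenberg's theorem for the singular spectrum of isotropic processes on $\Z^d$}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent\textbf{Abstract.} This paper is concerned with stationary multivariate processes on the grid $\Z^d$ whose covariance depends only on the Euclidean distance between sites, a hypothesis used in variable selection for spatial regression. Such a process need not extend to an isotropic process on $\R^d$. We prove that, for $d\geqslant3$, the singular part of its spectral measure is nevertheless exactly a mixture of uniform measures on Euclidean spheres. The mixture is unique, and we characterize the mixtures that occur. The centres of the spheres are $0$ and $(1/2,\dots,1/2)$ if $d\geqslant5$, and dyadic points if $d=3,4$. No mixing, decay or distributional condition is needed. Examples show that the set of centres is optimal and that the representation can fail for the absolutely continuous part. The case $d=2$ is left open.

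\section{Introduction}

\noindent Isotropy is one of the most common hypotheses in spatial statistics. On $\R^d$ its meaning has been known since Schoenberg \cite{schoenberg}: a continuous covariance function depends only on the distance if and only if its spectral measure is a mixture of uniform measures on spheres centred at the origin. For $d\geqslant2$, continuity can be weakened to measurability at the price of a nugget effect (\cite{crum}, \cite{gs}), and dimension-free analogues on other groups and semigroups are given in \cite[Chapter 5]{bcr}. Spatial data, however, are often indexed by a grid. In their work on variable selection in multivariate regression, Ebende Penda, Bouka and Nkiet \cite{ebn} impose isotropy directly on $\Z^d$, together with summability and mixing conditions, and do not assume that a process on $\R^d$ lies behind the data. This raises the following question: which spectral measures does isotropy on the grid allow by itself? Only finitely many rotations preserve the grid, so the hypothesis acts mainly through coincidences such as $3^2+4^2=5^2$, and Schoenberg's representation is indeed false there. We show that it becomes exactly true again for the singular part of the spectrum. For $d\geqslant5$, every isotropic covariance function on $\Z^d$ has a unique decomposition
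\begin{equation}\label{main5}
C(x)=C_{ac}(x)+\int_{[0,\infty)}\Omega_d(2\pi r|x|)\,G(dr)+(-1)^{|x|^2}\int_{[0,\infty)}\Omega_d(2\pi r|x|)\,G'(dr),
\end{equation}
where $C_{ac}$ is an isotropic covariance function with a spectral density, $\Omega_d$ is Schoenberg's Bessel kernel, and $G,G'$ are positive measures, singular with respect to Lebesgue measure. For $d=3,4$ the two signs are replaced by dyadic characters.

We know of no earlier classification of this kind in a fixed dimension. The closest work in harmonic analysis is that of Magyar, Stein and Wainger \cite{msw}. For $d\geqslant5$, they approximate the Fourier transform of the lattice points on a large sphere by a sum of continuous spherical terms attached to all rational points. Such asymptotic formulas do not separate singular from absolutely continuous spectrum. Our statement is closer to the measure rigidity theorems of ergodic theory, which deal with measures invariant under commuting maps and of positive entropy (\cite{rudolph}, \cite{host}, \cite{el}), invariant under algebraic groups generated by unipotent subgroups \cite{bf}, or stationary under groups of automorphisms \cite{fv}. These theorems do not apply here: rational rotations do not act on the torus, the group they form has no unipotent element other than the identity, and we make no entropy hypothesis. We do borrow several ideas. Conditional measures along torsion points come from Host \cite{host}, and our entropy inequality is a quantitative analogue of the product structure of Einsiedler and Katok \cite{ek}. We also adapt Bernstein's characterization of the Gaussian law \cite{bernstein}, Kakutani's dichotomy \cite{kakutani}, Mautner's argument \cite{mautner}, Furstenberg's lemma on projective spaces \cite{furstenberg}, and the use of pairs of nearby points in the cocycle rigidity theorems of Ioana \cite{ioana} and Furman \cite{furman}. The versions we need are proved below.

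Section \ref{model} fixes the model and the notation. Section \ref{results} states the assumptions and the results. Section \ref{examples} gives examples that delimit them, and Section \ref{proofs} contains the proofs.

\section{Model and spectral measure}\label{model}

\noindent Let $\{U_\bi\}_{\bi\in\Z^d}$ be a centered, second-order stationary process with values in $\R^m$, and put $C(x)=\E(U_{\bi+x}U_\bi^T)$. In the regression model $Y_\bi=BX_\bi+\varepsilon_\bi$ of \cite{ebn}, $U$ may be the covariate process, or a centered truncation of $(X,Y)$ or of its tensor square. Write $\T^d=\R^d/\Z^d$ and $\e(s)=\exp(2\pi\sqrt{-1}\,s)$, and let $|\cdot|$ be the Euclidean norm. The spectral measure $\mu$ of $U$ is the matrix-valued measure on $\T^d$ such that
\[
C(x)=\widehat\mu(x):=\int_{\T^d}\e(x\cdot\omega)\,\mu(d\omega),\qquad x\in\Z^d .
\]
We call $U$, $C$ and $\mu$ \emph{isotropic} if
\[
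\widehat\mu(x)=\widehat\mu(x')\quad\text{for all }x,x'\in\Z^d\text{ with }|x|=|x'|.
\]
This is the definition of \cite{ebn} without its sign and summability conditions. It gives $C(x)^T=C(-x)=C(x)$, so $\mu$ takes its values in the real symmetric positive semidefinite matrices. We write $\mu=\mu_{ac}+\mu_s$ for the Lebesgue decomposition. The singular part $\mu_s$ includes the atoms.

For $t\in\T^d$ and $r\geqslant0$, let $\sigma_{t,r}$ be the law of $t+r\Theta$ modulo $\Z^d$, where $\Theta$ is uniform on the unit sphere of $\R^d$. Then
\[
\widehat\sigma_{t,r}(x)=\e(t\cdot x)\,\Omega_d(2\pi r|x|),\qquad \Omega_d(s)=\E\cos(s\Theta_1).
\]
Put $t_*=(1/2,\dots,1/2)$, so that $\e(t_*\cdot x)=(-1)^{|x|^2}$ on $\Z^d$. The set of admissible centres is
\[
\D_d=\Z[1/2]^d/\Z^d\quad\text{if }d=3,4,\qquad\qquad\D_d=\{0,t_*\}\quad\text{if }d\geqslant5 .
\]
Finally, $\Gamma=O(d,\Q)$ is the group of rational orthogonal matrices. Sets and functions on $\T^d$ are identified with $\Z^d$-periodic ones on $\R^d$. A periodic set is \emph{full} if its complement is null for the measure under consideration.

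\section{Representation results}\label{results}

\subsection{Assumptions}

\begin{assumption}\label{a1}
The dimension satisfies $d\geqslant3$.
\end{assumption}

\begin{assumption}\label{a2}
The process $\{U_\bi\}_{\bi\in\Z^d}$ is centered, second-order stationary and isotropic.
\end{assumption}

\begin{remark}
Assumption \ref{a1} is used in Lemma \ref{finite} and in the proofs of Propositions \ref{centre} and \ref{rational}. We do not know whether the singular spectrum consists of circles when $d=2$, a case that \cite{ebn} allows.
\end{remark}

\subsection{Results}

\noindent The three propositions concern finite positive scalar measures on $\T^d$, and Assumption \ref{a1} is in force. The first one says that a singular isotropic measure is disjoint from many of its rational translates.

\begin{proposition}\label{disjoint}
Let $\mu$ be singular and isotropic, and let $t\in\Q^d/\Z^d$ have order divisible by $5$. Then $\mu$ and its translate by $t$ are mutually singular.
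\end{proposition}

\noindent The second one attaches a rational centre to almost every frequency.

\begin{proposition}\label{centre}
Let $\mu$ be singular and isotropic. There are a full Borel set $Y\subset\R^d$, invariant under $\Gamma$ and under rational translations, and a Borel map $z:Y\to\Q^d$ such that
\begin{equation}\label{equiv}
z(g\omega+t)=g\,z(\omega)+t\qquad(\omega\in Y,\ g\in\Gamma,\ t\in\Q^d).
\end{equation}
\end{proposition}

\begin{proposition}\label{rational}
An isotropic measure carried by $\Q^d/\Z^d$ is carried by $\D_d$.
\end{proposition}

\noindent They lead to our main result.

\begin{theorem}\label{main}
Under Assumptions \ref{a1} and \ref{a2}, the measures $\mu_{ac}$ and $\mu_s$ are isotropic, and
\begin{equation}\label{rep}
\mu_s=\sum_{t\in\D_d}\int_{[0,\infty)}\sigma_{t,r}\,G_t(dr)
\end{equation}
for a unique family $(G_t)_{t\in\D_d}$ of measures on $[0,\infty)$, with values in the real symmetric positive semidefinite matrices, such that:
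\begin{itemize}
\item[$(i)$] $\sum_t\operatorname{tr}G_t([0,\infty))<+\infty$, and each $G_t$ is singular with respect to Lebesgue measure;
\item[$(ii)$] the atomic measure $\sum_tG_t(B)\delta_t$ is isotropic for every Borel set $B\subset[0,\infty)$.
\end{itemize}
Conversely, for each such family, \eqref{rep} defines a singular isotropic spectral measure. If $d\geqslant5$, condition $(ii)$ is automatic and \eqref{main5} holds with $G=G_0$ and $G'=G_{t_*}$.
\end{theorem}

\noindent Thus the singular component of the data is always sampled from isotropic processes on $\R^d$, and these can be recovered without error between the sites.

\begin{corollary}\label{wold}
Under Assumptions \ref{a1} and \ref{a2},
\[
U_\bi=A_\bi+\sum_{t\in\D_d}\e(t\cdot\bi)\,W_t(\bi)\qquad\text{in }L^2,
\]
where the processes $A$ and $W_t$, $t\in\D_d$, are mutually uncorrelated, $A$ is isotropic on $\Z^d$ with a spectral density, and each $W_t$ is a complex stationary process on $\R^d$ with covariance function $s\mapsto\int\Omega_d(2\pi r|s|)\,G_t(dr)$. For every $s\in\R^d$, the coordinates of $W_t(s)$ lie in the closed linear span of those of the $U_\bi$. If $d\geqslant5$, the processes $W_0$ and $W_{t_*}$ are real.
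\end{corollary}

\noindent The last part of the next corollary concerns the products $\varepsilon_\bi\otimes X_\bi$, whose averages govern the error of the cross-covariance estimator in \cite{ebn}.

\begin{corollary}\label{density}
Under Assumption \ref{a1}, let $X$ and $\varepsilon$ be independent processes satisfying Assumption \ref{a2}, whose spectral measures have no atoms. Then:
\begin{itemize}
\item[$(i)$] the spectral measure of $X$ vanishes on Borel sets of Hausdorff dimension less than $d-1$;
\item[$(ii)$] the restriction of $X$ to $\Z^{d-1}\times\{0\}$ has a spectral density;
\item[$(iii)$] the process $\{\varepsilon_\bi\otimes X_\bi\}_{\bi\in\Z^d}$ has a spectral density.
\end{itemize}
\end{corollary}

\section{Examples}\label{examples}

\subsection{Every admissible centre occurs}

\noindent For $d\geqslant5$ this is clear. For $d=3,4$, put $L_k=\{x\in\Z^d:2^k\text{ divides }|x|^2\}$. For $d=4$, looking at squares modulo $8$ shows that $L_1$ is the lattice of vectors with even coordinate sum, that $L_2=2\Z^4+\Z(1,1,1,1)$, and that $L_k=2L_{k-2}$ for $k\geqslant3$. So each $L_k$ is a lattice, and the same follows for $d=3$ by intersecting with $\Z^3$. The indicator function of $L_k$ is therefore an isotropic covariance function. Since $L_{2k+1}\subset2^k\Z^d$, the spectral measure for $L_{2k+1}$ has an atom at each point of $2^{-k}\Z^d/\Z^d$. Multiplying this indicator by $\Omega_d(2\pi r|x|)$ gives spheres centred at these points.

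\subsection{The absolutely continuous part is not rigid}

\noindent On $\Z^8$, put $C(0)=1$, $C(x)=-1/112$ for the $112$ vectors with $|x|^2=2$, and $C(x)=0$ otherwise. The Fourier series of $C$ is nonnegative, so $C$ is an isotropic covariance function with a spectral density. Suppose that $C(x)=\varphi_0(|x|)+(-1)^{|x|^2}\varphi_1(|x|)$, where $\varphi_0(|\cdot|)$ and $\varphi_1(|\cdot|)$ are positive definite on $\R^8$. The even lattice $E_8$ has $240$ vectors of squared norm $2$. The restriction of $\varphi_0+\varphi_1$ to it would be positive definite and finitely supported, with sum $1-240/112<0$. This is impossible.

\subsection{Positivity is needed}

\noindent The function $\cos(2\pi|x|^2/3)$ depends only on $|x|$. It is the Fourier transform of a signed measure carried by $\frac13\Z^d/\Z^d$ and not by $\{0\}$. Hence Theorem \ref{main} has no analogue for signed measures.

\section{Proofs}\label{proofs}

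\subsection{Technical lemmas}

\noindent A \emph{superlattice} is a subgroup $M$ of $\Q^d$ that contains $\Z^d$ with finite index. We write $\mu_M$ for the image of $\mu$ on $\R^d/M$, and $s_v$ for the reflection in the hyperplane orthogonal to $v$. The first lemma expresses isotropy as an invariance property.

\begin{lemma}\label{inv}
Let $\mu$ be a finite positive measure on $\T^d$.
\begin{itemize}
\item[$(i)$] $\mu$ is isotropic if and only if $g_*\mu_M=\mu_{gM}$ whenever $g\in\Gamma$ and both $M$ and $gM$ are superlattices.
\item[$(ii)$] If $\mu$ is isotropic, so are $\mu_{ac}$ and $\mu_s$.
\item[$(iii)$] If $\mu$ is isotropic, $F$ is a $\Q^d$-periodic integrable Borel function, $g\in\Gamma$ and $x,gx\in\Z^d$, then
\[
\int F(g^{-1}\omega)\,\e(gx\cdot\omega)\,d\mu=\int F(\omega)\,\e(x\cdot\omega)\,d\mu .
\]
In particular, $\Gamma$ preserves the measure of $\Q^d$-periodic Borel sets.
\end{itemize}
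\end{lemma}

\noindent\textit{Proof}. The characters of $\R^d/M$ are indexed by the dual lattice $M^*\subset\Z^d$. For $x\in M^*$, the Fourier coefficients of $g_*\mu_M$ and $\mu_{gM}$ at $gx$ are $\widehat\mu(x)$ and $\widehat\mu(gx)$. So isotropy implies the identity in $(i)$. Conversely, if $x\neq x'$ have the same norm, then $g=s_{x-x'}$ maps $x$ to $x'$. For $M=\Z^d+g^{-1}\Z^d$, both $M$ and $gM$ are superlattices and $x\in M^*$, whence $\widehat\mu(x)=\widehat\mu(x')$.

Finite coverings and isometries preserve both absolute continuity and singularity, so $(ii)$ follows from $(i)$ and the uniqueness of the Lebesgue decomposition. For $(iii)$, apply $(i)$ with $M=\Z^d+g^{-1}\Z^d$, noting that the integrand on the right is $M$-periodic. \hfill$\Box$

\bigskip

\noindent For a prime $p$, we equip $\Q_p^d$ with the form $u\cdot v=\sum u_iv_i$ and the maximum norm $\|\cdot\|_p$. A \emph{null vector} is a nonzero $u$ with $u\cdot u=0$. A null vector $u$ of a nondegenerate subspace lies in a \emph{hyperbolic plane} of that subspace, that is, a plane spanned by $u$ and a null vector $u'$ with $u\cdot u'=1$. We use the Cartan--Dieudonn\'e theorem: in characteristic zero, the orthogonal group of a nondegenerate quadratic space is generated by reflections \cite[\S43]{omeara}.

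\begin{lemma}\label{orth}
Let $\mathcal G=O(d,\Q_p)$.
\begin{itemize}
\item[$(i)$] For $x\in\Q^d$, the stabilizer of $x$ in $\Gamma$ is dense in its stabilizer in $\mathcal G$. In particular, $\Gamma$ is dense in $\mathcal G$.
\item[$(ii)$] If $u$ is null, then $\inf_{g\in\Gamma}\|gu\|_p=0$.
\item[$(iii)$] Let $\Pi$ be a hyperbolic plane. In a strongly continuous unitary representation of $\mathcal G$, a vector fixed by all the elements that act trivially on $\Pi^\perp$ is fixed by $\mathcal G$.
\end{itemize}
\end{lemma}

\noindent\textit{Proof}. $(i)$ The space $x^\perp$ is nondegenerate, its rational points are dense in it, and $s_v$ depends continuously on $v$ when $v\cdot v\neq0$. Now use Cartan--Dieudonn\'e.

$(ii)$ Let $\Pi$ be a hyperbolic plane spanned by $u,u'$ as above. Define $a\in\mathcal G$ by $au=pu$, $au'=p^{-1}u'$ and $a=1$ on $\Pi^\perp$. Then $a^nu\to0$, and $(i)$ applies.

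$(iii)$ Let $\pi$ be the representation, $\psi$ the vector and $J$ its stabilizer. For $w\in\Pi^\perp$, the map
\[
T_{u,w}(v)=v+(v\cdot u)w-(v\cdot w)u-\tfrac12(w\cdot w)(v\cdot u)u
\]
belongs to $\mathcal G$, and $a^nT_{u,w}a^{-n}=T_{u,p^nw}\to1$. Since $a\in J$,
\[
\|\pi(T_{u,w})\psi-\psi\|=\|\pi(T_{u,p^nw})\psi-\psi\|\longrightarrow0 .
\]
So $T_{u,w}\in J$, and likewise $T_{u',w}\in J$. Let $v=\alpha u+\beta u'+w$ satisfy $w\in\Pi^\perp$ and $v\cdot v\neq0$. If $\beta\neq0$, then $T_{u,-w/\beta}(v)\in\Pi$, and the case $\alpha\neq0$ is symmetric. If $\alpha=\beta=0$, applying $T_{u,w}$ makes $\alpha$ nonzero. Thus $s_v$ is conjugate under $J$ to the reflection in a vector of $\Pi$, which lies in $J$. Hence $J$ contains all reflections, and $J=\mathcal G$. \hfill$\Box$

\bigskip

\noindent Let $\iota\in\Z_5$ be the square root of $-1$ with $\iota\equiv7\pmod{25}$, and let $(\be_i)$ be the canonical basis. For $i\neq j$ put $u_{ij}=\be_i+\iota\be_j$. The null vectors $u_{ij},u_{ji}$ and the $\be_l$, $l\neq i,j$, form a basis of $\Z_5^d$. Let $g_{ij}\in\Gamma$ be the rotation given by
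\[
g_{ij}\be_i=\tfrac15(3\be_i+4\be_j),\qquad g_{ij}\be_j=\tfrac15(-4\be_i+3\be_j),\qquad g_{ij}\be_l=\be_l\quad(l\neq i,j).
\]
A direct computation gives
\begin{equation}\label{eigen}
g_{ij}u_{ij}=\lambda u_{ij},\qquad g_{ij}u_{ji}=\lambda^{-1}u_{ji},\qquad\lambda=(3-4\iota)/5\in5\Z_5^\times .
\end{equation}

For $k=1,2$, write $\mathcal A_k=(\Z/5^k\Z)^d=\ell_{ij}\oplus K_{ij}$, where $\ell_{ij}$ is generated by $u_{ij}$, and $K_{ij}$ by $u_{ji}$ and the $\be_l$, $l\neq i,j$. For a probability $\nu$ on $\mathcal A_k$, let $H(\nu)$ be its Shannon entropy, let $I_{ij}(\nu)$ be the mutual information between the components in $\ell_{ij}$ and $K_{ij}$, and put $I(\nu)=\sum_{i\neq j}I_{ij}(\nu)$. For $k=1$, let $\rho(\nu)$ be the largest modulus of a nontrivial Fourier coefficient of $\nu$, and call $\nu$ \emph{flat} if $\rho(\nu)\leqslant\frac12 5^{-d}$. Flatness is invariant under translation, so it also makes sense on a coset of $5\mathcal A_2\cong\mathcal A_1$.

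\begin{lemma}\label{finite}
Under Assumption \ref{a1}:
\begin{itemize}
\item[$(i)$] If $I(\nu)=0$, then $\nu$ is uniform on a coset of $5^l\mathcal A_k$ for some $0\leqslant l\leqslant k$.
\item[$(ii)$] There is a constant $c=c(d)$ such that, for every flat $\nu$ on $\mathcal A_1$,
\[
0\leqslant\sum_a\nu(a)\log\big(5^d\nu(a)\big)\leqslant c\,I(\nu),\qquad\sum_a\nu(a)\log^2\big(5^d\nu(a)\big)\leqslant c\,I(\nu).
\]
\item[$(iii)$] There is $\delta>0$ with the following property. If $\nu$ on $\mathcal A_2$ satisfies $I(\nu)<\delta$ and its reduction modulo $5$ is flat, then its conditional law on each coset of $5\mathcal A_2$ is flat.
\item[$(iv)$] As $I(\nu)\to0$, $H(\nu)\to0$ uniformly over the non-flat $\nu$ on $\mathcal A_1$.
\end{itemize}
\end{lemma}

\noindent\textit{Proof}. $(i)$ Let $(X_1,\dots,X_d)$ have law $\nu$. Its coefficients on $u_{ij}$ and $u_{ji}$ are unit multiples of $X_i-\iota X_j$ and $X_i+\iota X_j$. Since $I_{ij}(\nu)=I_{ji}(\nu)=0$, these two variables and $(X_l)_{l\neq i,j}$ are mutually independent. In particular, each pair of coordinates is independent of the remaining ones. As $d\geqslant3$, using a pair $(i,l)$ with $l\neq j$ shows that $X_i$ and $X_j$ are independent. So each coordinate is independent of the vector formed by the others, and the coordinates are mutually independent.

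Put $R=X_i$ and $R'=\iota X_j$. The pairs $(R,R')$ and $(R+R',R-R')$ determine each other and have independent entries, so
\[
H(R)+H(R')=H(R+R')+H(R-R').
\]
As $H(R\pm R')\geqslant\max\{H(R),H(R')\}$, all four entropies are equal. Thus $H(R+R')=H(R+R'\mid R')$, so $R+R'$ is independent of $R'$. This means that the law of $R$ is invariant under translation by differences of points of the support of $R'$. The same holds with $R$ and $R'$ exchanged. Hence $R$ and $R'$ are uniform on cosets of one subgroup of $\Z/5^k\Z$. As $\iota$ is a unit, $(i)$ follows.

$(ii)$ Every nontrivial character $a\mapsto\e(x\cdot a/5)$ is nontrivial on both summands of one of the decompositions. Indeed, if $x_i$ is the only nonzero coordinate of $x$, any pair $(i,j)$ will do. If $x_i$ and $x_l$ are nonzero, take $j\notin\{i,l\}$. Then the character is nontrivial on $\be_l\in K_{ij}\cap K_{ji}$, and on one of $u_{ij},u_{ji}$.

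By Pinsker's inequality, $\nu$ is within $\sqrt{2I(\nu)}$ in $\ell^1$ of the product of its two marginals in this decomposition. Therefore $\rho\leqslant\rho^2+\sqrt{2I(\nu)}$, where $\rho=\rho(\nu)$. For flat $\nu$ this gives $\rho^2\leqslant8I(\nu)$. The function $f=5^d\nu-1$ satisfies $|f|\leqslant5^d\rho\leqslant1/2$ and $\sum f=0$. So
\[
\sum\nu\log(1+f)\leqslant\sum\nu f=5^{-d}\sum f^2\leqslant5^{2d}\rho^2,\qquad\sum\nu\log^2(1+f)\leqslant4\cdot5^{2d}\rho^2 .
\]
The first sum is a relative entropy, hence nonnegative.

$(iii)$ Take a convergent sequence of laws with flat reductions and $I\to0$. The limit has a flat reduction and satisfies $I=0$, so by $(i)$ it is uniform on $\mathcal A_2$. The conditional laws are therefore eventually flat, and we conclude by compactness.

$(iv)$ A limit of non-flat laws with $I\to0$ is not uniform, so by $(i)$ it is a point mass. We conclude again by compactness. \hfill$\Box$

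\begin{lemma}\label{separate}
Let $N\subset[0,\infty)$ be a Lebesgue-null Borel set containing $0$, and put
\[
\Sigma=\{0\}\cup\{y\in\R^d:\ |y|\in N,\ |y+t|\notin N\text{ for all }t\in\Q^d\setminus\{0\}\}.
\]
The maps $y\mapsto t+y$ from $\Sigma$ to $\T^d$, for $t\in\Q^d/\Z^d$, are injective. Their images $\Sigma_t$ are disjoint and Lebesgue-null, and $\sigma_{t,r}(\Sigma_t)=1$ for $r\in N$.

Consequently, let $(G_t)_{t\in\Q^d/\Z^d}$ be singular signed measures on $[0,\infty)$ with summable total variations. Then $\sum_t\int\sigma_{t,r}\,G_t(dr)$ is singular and determines every $G_t$.
\end{lemma}

\noindent\textit{Proof}. By definition, two distinct points of $\Sigma$ never differ by a rational vector. The set $\Sigma$ is null, by polar coordinates. For $r>0$ and $t\neq0$, the variable $|r\Theta+t|$ has a density, so $r\Theta\in\Sigma$ almost surely when $r\in N$. For the last assertion, choose $N$ carrying all the measures under comparison. Then $G_t$ is the image under $t+y\mapsto|y|$ of the restriction of the sum to $\Sigma_t$. \hfill$\Box$

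\subsection{Proof of Proposition \ref{disjoint}}

\noindent We may assume that $\mu$ is a probability. Let $\omega\in[0,1)^d$ have law $\mu$ and base-$5$ expansion $\omega=\sum_{n\geqslant0}a_n5^{-n-1}$, with $a_n\in\{0,\dots,4\}^d$. Put
\[
\mathcal F_n=\sigma(a_n,a_{n+1},\dots)=\sigma(\omega+5^{-n}\Z^d).
\]
For $k=1,2$, let $\nu_{n,k}$ be the conditional law of $\lfloor5^{n+k}\omega\rfloor\bmod5^k$ given $\mathcal F_{n+k}$, where the integer part is taken in each coordinate. This is a random probability on $\mathcal A_k$. In particular, $\nu_n:=\nu_{n,1}$ is the conditional law of $a_n$ given $\mathcal F_{n+1}$. The reduction of $\nu_{n,2}$ modulo $5$ is $\nu_{n+1}$, and its conditional law on the coset determined by $a_{n+1}$ is $\nu_n$.

\medskip

\noindent\textit{Step 1: the dependence within the digits is summable.} Fix $i\neq j$ and $k$. For integers $a,b,c\geqslant0$, consider the superlattice
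\[
M(a,b,c)=\Z[1/5]^d\cap\Big(5^{-a}\Z_5u_{ij}+5^{-b}\sum_{l\neq i,j}\Z_5\be_l+5^{-c}\Z_5u_{ji}\Big).
\]
We have $M(n,n,n)=5^{-n}\Z^d$. Since $\Z[1/5]^d/\Z^d=\Q_5^d/\Z_5^d$, sums and intersections of these superlattices correspond to maxima and minima of the indices. Define the conditional entropy
\[
\eta(a,b,c)=H\big(\omega+M(a,b,c)\ \big|\ \omega+M(a+k,b,c)\big)\in[0,k\log5].
\]
By \eqref{eigen}, $g_{ij}M(a+1,b,c)=M(a,b,c+1)$. So Lemma \ref{inv}$(i)$ gives
\begin{equation}\label{shift}
\eta(a+1,b,c)=\eta(a,b,c+1).
\end{equation}
Next let $b'\geqslant b$ and $c'\geqslant c$, and put $M'=M(a+k,b,c)$ and $M''=M(a,b',c')$. The class $\omega+M(a,b,c)$ is equivalent to the pair $(\omega+M',\omega+M'')$. Hence
\begin{equation}\label{mono}
\eta(a,b',c')-\eta(a,b,c)=H(\omega+M''\mid\omega+M'+M'')-H(\omega+M''\mid\omega+M')\geqslant0 .
\end{equation}
The right side is the conditional mutual information of $\omega+M'$ and $\omega+M''$ given $\omega+M'+M''$. When $a=b=c=n$ and $b'=c'=n+k$, multiplication by $5^{n+k}$ identifies $M'$ and $M''$, taken modulo $5^{-n}\Z^d$, with $\ell_{ij}$ and $K_{ij}$. In that case \eqref{mono} equals $\E I_{ij}(\nu_{n,k})$.

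Put $h_n=\eta(n,n,n)$. Using \eqref{mono} once more and then \eqref{shift}, we obtain
\begin{equation}\label{telescope}
\E I_{ij}(\nu_{n,k})=\eta(n,n+k,n+k)-h_n\leqslant\eta(n,n+k,n+2k)-h_n=h_{n+k}-h_n .
\end{equation}
The sequence $(h_n)$ is bounded, so
\begin{equation}\label{summable}
\sum_{n\geqslant0}\E I(\nu_{n,k})<+\infty\qquad(k=1,2).
\end{equation}

\noindent\textit{Step 2: flat digits become rare.} Let $\Phi_n\in\mathcal F_{n+1}$ be the event that $\nu_n$ is flat. We show that $P(\Phi_n)\to0$. By Lemma \ref{finite}$(iii)$, \eqref{summable} and Markov's inequality,
\begin{equation}\label{switch}
\sum_nP(\Phi_{n+1}\setminus\Phi_n)<+\infty .
\end{equation}
Put $Z_n=\mathbf 1_{\Phi_n}\log(5^d\nu_n(a_n))$, which is $\mathcal F_n$-measurable. The variables $Z_n-\E(Z_n\mid\mathcal F_{n+1})$ are orthogonal. So Lemma \ref{finite}$(ii)$ gives, for $n_0<n_1$,
\begin{equation}\label{mart}
\E\Big|\sum_{n_0\leqslant n<n_1}Z_n\Big|\leqslant\tau+\sqrt\tau,\qquad\tau=c(d)\sum_{n\geqslant n_0}\E I(\nu_n).
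\end{equation}
Consider the event
\[
\Psi=\Big\{\prod_{n_0\leqslant n<n_1}5^d\nu_n(a_n)\leqslant3\Big\}.
\]
It occurs whenever all the $\Phi_n$, $n_0\leqslant n<n_1$, occur and the sum in \eqref{mart} is at most $1$. By \eqref{switch} and \eqref{mart},
\begin{equation}\label{lower}
P(\Psi)\geqslant P(\Phi_{n_1-1})-\epsilon(n_0),
\end{equation}
where $\epsilon(n_0)$ does not depend on $n_1$ and tends to $0$ as $n_0\to\infty$.

Fix $n_0$ and put $\omega'=5^{n_0}\omega\in\T^d$. Given $\mathcal F_{n_1}$, this point ranges over a coset of $5^{n_0-n_1}\Z^d/\Z^d$, and the conditional probability of its observed value is $\prod\nu_n(a_n)$. On $\Psi$ this probability is at most three times the uniform one. Averages over these cosets are Riemann sums, so for every continuous $\varphi\geqslant0$ on $\T^d$,
\[
\limsup_{n_1\to\infty}\E\big(\varphi(\omega')\mathbf 1_\Psi\big)\leqslant3\int_{\T^d}\varphi(\omega)\,d\omega .
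\]
The law of $\omega'$ is singular. We can therefore choose $0\leqslant\varphi\leqslant1$ with both $\int\varphi\,d\omega$ and $\E(1-\varphi(\omega'))$ arbitrarily small. It follows that $P(\Psi)\to0$ as $n_1\to\infty$. Then \eqref{lower} gives $\limsup_nP(\Phi_n)\leqslant\epsilon(n_0)$ for every $n_0$, which proves the claim.

\medskip

\noindent\textit{Step 3: the first digit is determined by the others.} By Step 2, \eqref{summable} and Lemma \ref{finite}$(iv)$, we have $\E H(\nu_n)\to0$. Take $k=1$. For each pair $(i,j)$, the sequence $(h_n)$ is nondecreasing by \eqref{telescope}, and $0\leqslant h_n\leqslant\E H(\nu_n)$. So $h_n=0$ for all $n$. Now \eqref{telescope} gives $I(\nu_0)=0$ almost surely, and $\nu_0$ is either uniform or a point mass. Since $0=h_0\geqslant P(\nu_0\text{ is uniform})\log5$, it is almost surely a point mass.

Thus multiplication by $5$ is injective on a full Borel subset of $\T^d$. This proves the proposition when $t$ has order $5$. If $t$ has order $5q$, apply this case to the image of $\mu$ under multiplication by $q$, which is singular and isotropic, and to the point $qt$. The images of $\mu$ and of its translate by $t$ are mutually singular, hence so are these two measures. \hfill$\Box$

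\subsection{Proof of Proposition \ref{centre}}

\noindent Again let $\mu$ be a probability. Let $\Z_{(5)}$ be the ring of rationals whose denominator is prime to $5$. By Proposition \ref{disjoint}, for each $t\in\Q^d\setminus\Z_{(5)}^d$ there is a full Borel set disjoint from its translate by $t$. Intersecting these sets and adding $\Z_{(5)}^d$, we obtain a full Borel set $S\subset\R^d$ such that
\begin{equation}\label{S}
S+\Z_{(5)}^d=S,\qquad(S-S)\cap\Q^d=\Z_{(5)}^d .
\end{equation}
In particular, $\omega$ is almost surely a function of $5\omega$ on $\T^d$. Put $V=\Q_5^d$ and $\mathcal G=O(d,\Q_5)$. We first construct $z$ with values in $V$, and then show that its values are rational.

\medskip

\noindent\textit{Step 1: a $5$-adically continuous vector is invariant.} Let $\mathcal H\subset L^2(\mu)$ be the closed subspace of $\Q^d$-periodic functions. By Lemma \ref{inv}$(iii)$, $\pi(g)F=F\circ g^{-1}$ is a unitary representation of $\Gamma$ on $\mathcal H$. Let $\mathcal H_0$ be the set of $F\in\mathcal H$ such that $\pi(g)F\to F$ when $g\in\Gamma$ tends to $1$ in $\mathcal G$. This is a closed invariant subspace. As $\Gamma$ is dense in $\mathcal G$, the representation on $\mathcal H_0$ extends to a strongly continuous unitary representation of $\mathcal G$. We claim that it is trivial.

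For $x\in\be_d+5\Z^d$, let $\psi_x\in\mathcal H_0$ represent the functional $F\mapsto\int F(\omega)\e(x\cdot\omega)\,d\mu$ on $\mathcal H_0$. By Lemmas \ref{inv}$(iii)$ and \ref{orth}$(i)$, $\psi_x$ is fixed by the stabilizer of $x$ in $\mathcal G$. The space $x^\perp$ contains the vectors
\[
v_1\be_1+v_2\be_2-x_d^{-1}(x_1v_1+x_2v_2)\be_d ,
\]
on which the quadratic form is congruent to $v_1^2+v_2^2$ modulo $5$. By Hensel's lemma, $x^\perp$ contains a null vector, hence a hyperbolic plane. So $\psi_x$ is fixed by $\mathcal G$, by Lemma \ref{orth}$(iii)$.

Since $\omega$ is a function of $5\omega$, the functions $\e(5x'\cdot\omega)$, $x'\in\Z^d$, span a dense subspace of $L^2(\mu)$. The same is then true of the functions $\e(x\cdot\omega)$, $x\in\be_d+5\Z^d$. So no nonzero element of $\mathcal H_0$ is orthogonal to all the $\psi_x$, and the claim follows.

\medskip

\noindent\textit{Step 2: a $5$-adic centre.} For $g\in\Gamma$, Lemma \ref{inv}$(i)$ with $M=\Z^d+g^{-1}\Z^d$ shows that $gS+\Z^d=g(S+M)$ is full. As $S$ is full and $\Z^d$-periodic, $(S\cap gS)+\Q^d$ is full. By Lemma \ref{inv}$(iii)$, so is
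\[
Y_0=\bigcap_{g,g'\in\Gamma}\big((gS\cap g'S)+\Q^d\big).
\]
This set is invariant under $\Gamma$ and under rational translations. For $\omega\in Y_0$, put
\[
B_g(\omega)=\{t\in\Q^d:\omega-t\in gS\}.
\]
By \eqref{S}, this is a coset of $g\Z_{(5)}^d$. Any two of these cosets meet, and $B_{\gamma g}(\gamma\omega+t)=\gamma B_g(\omega)+t$ for $\gamma\in\Gamma$ and $t\in\Q^d$.

Let $u\in V$ be null. The closed ball of $\Q_5$ with centre $b\cdot u$ and radius $\|g^{-1}u\|_5$ does not depend on $b\in B_g(\omega)$. As $g$ varies, these balls meet pairwise, so they are nested. By Lemma \ref{orth}$(ii)$ their radii have infimum $0$. Hence there is a unique $\phi(\omega,u)\in\Q_5$ such that
\[
|\phi(\omega,u)-b\cdot u|_5\leqslant\|g^{-1}u\|_5\qquad\text{for all }g\in\Gamma,\ b\in B_g(\omega).
\]
The function $\phi$ is Borel in $\omega$ and odd in $u$. It is continuous in $u$, because a choice of $g$ that makes $\|g^{-1}u\|_5$ small does so on a neighbourhood of $u$. Moreover,
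\begin{equation}\label{phi}
\phi(\gamma\omega+t,\gamma u)=\phi(\omega,u)+t\cdot\gamma u\qquad(\gamma\in\Gamma,\ t\in\Q^d).
\end{equation}

We show that $\phi(\omega,\cdot)$ is linear. Choose a basis $v_1,\dots,v_d$ of $V$ among the null vectors $u_{ij}$. For a null vector $u=\sum c_lv_l$, put
\[
\Delta(\omega)=\phi(\omega,u)-\sum_lc_l\,\phi(\omega,v_l).
\]
By \eqref{phi}, $\Delta$ is $\Q^d$-periodic and
\[
\Delta(\gamma^{-1}\omega)=\phi(\omega,\gamma u)-\sum_lc_l\,\phi(\omega,\gamma v_l).
\]
So $\Delta(-\omega)=-\Delta(\omega)$, and $\Delta(\gamma^{-1}\omega)\to\Delta(\omega)$ as $\gamma\to1$ in $\mathcal G$. For each ball $J\subset\Q_5$ the function $\mathbf 1_J$ is continuous, so $\mathbf 1_J\circ\Delta\in\mathcal H_0$ by dominated convergence. By Step 1 it is fixed by $-1\in\Gamma$. There are countably many balls, hence $\Delta=-\Delta$, that is $\Delta=0$, almost everywhere.

Let $Y_1$ be the set of $\omega\in Y_0$ for which there is $z(\omega)\in V$ with $\phi(\omega,u)=z(\omega)\cdot u$ for all null $u$. By continuity and separability, $Y_1$ is Borel and full. By \eqref{phi} it is invariant, and the Borel map $z:Y_1\to V$ satisfies \eqref{equiv}.

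\medskip

\noindent\textit{Step 3: the law of $z$ is purely atomic.} Regard $\mu$ as a probability on $S_0=S\cap[0,1)^d$. Let $\kappa_\epsilon$ be the law of a pair $(\omega,\omega')$, where $\omega$ has law $\mu$ and, given $\omega$, the point $\omega'$ has law $\mu$ conditioned on the closed Euclidean ball $B(\omega,\epsilon)$. For a finite Borel partition $\mathcal P$, define $\kappa_\epsilon^{\mathcal P}$ by conditioning $\omega'$ also on the cell of $\omega$. Besicovitch's density theorem \cite[Corollary 2.14]{mattila} states that $\mu(D\cap B(\omega,\epsilon))/\mu(B(\omega,\epsilon))\to1$ for $\mu$-almost every $\omega$ in a Borel set $D$. Therefore, in total variation,
\begin{equation}\label{dens}
\|\kappa_\epsilon-\kappa_\epsilon^{\mathcal P}\|\longrightarrow0\qquad(\epsilon\to0).
\end{equation}

Let $g=g_{ij}$ and $M=\Z^d+g^{-1}\Z^d$. Both $M$ and $gM$ lie in $\frac15\Z^d$. So by \eqref{S} the projections of $S_0$ to $\R^d/M$ and to $\R^d/gM$ are injective, and they identify $\mu$ with $\mu_M$ and with $\mu_{gM}$. By Lemma \ref{inv}$(i)$, $g$ thus induces, up to null sets, a measure-preserving bijection $T$ of $S_0$ of the form
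\[
T\omega=g\omega+t(\omega),\qquad t(\omega)\in gM .
\]
The function $t$ is bounded, so its level sets form a finite partition $\mathcal P$. On each cell $T$ is an isometry, whence $(T\times T)_*\kappa_\epsilon^{\mathcal P}=\kappa_\epsilon^{T\mathcal P}$. For $\omega,\omega'$ in the same cell, \eqref{equiv} gives
\[
z(T\omega)-z(T\omega')=g\big(z(\omega)-z(\omega')\big).
\]
Let $\vartheta_\epsilon$ be the law of $z(\omega)-z(\omega')$ under $\kappa_\epsilon$. Applying \eqref{dens} to $\mathcal P$ and to $T\mathcal P$, we get $\|(g_{ij})_*\vartheta_\epsilon-\vartheta_\epsilon\|\to0$ for all $i\neq j$.

Suppose that $\vartheta_\epsilon(V\setminus\{0\})$ stays bounded away from $0$ along a sequence $\epsilon\to0$. Restrict $\vartheta_\epsilon$ to $V\setminus\{0\}$, normalize, and project to the compact projective space of $V$. A weak limit point is a probability invariant under every $g_{ij}$. The eigenvalues $\lambda,1,\lambda^{-1}$ of $g_{ij}$ have distinct absolute values, so every forward orbit in the projective space converges to an eigenline. An invariant probability is therefore carried by the eigenlines, and the $g_{ij}$ must have a common eigenvector $v$. Choose $i$ with $v_i\neq0$. For each $j\neq i$, $v$ is then a multiple of $u_{ij}$ or of $u_{ji}$, so its support is $\{i,j\}$. This is impossible for $d\geqslant3$.

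Hence $\vartheta_\epsilon(\{0\})\to1$. The conditional law of $\omega'$ is absolutely continuous with respect to $\mu$, so $\vartheta_\epsilon(\{0\})$ is at most the total mass of the atoms of $z_*\mu$. This mass is therefore $1$.

\medskip

\noindent\textit{Step 4: the centre is rational.} For $v\in V$, put $Y(v)=\{\omega\in Y_1:z(\omega)\in v+\Q^d\}$. These sets are $\Q^d$-periodic, and by Step 3 countably many of them carry $\mu$. We have $gY(v)=Y(gv)$, and $\Gamma$ preserves their measures. So if $\mu(Y(v))>0$, the class $v+\Q^d$ has a finite $\Gamma$-orbit. Then for each $i\neq j$ there is $n\geqslant1$ with $(g_{ij}^n-1)v\in\Q^d$. On the plane spanned by $\be_i$ and $\be_j$, the rational matrix $g_{ij}^n-1$ is invertible, by \eqref{eigen}. Thus $v_i,v_j\in\Q$. It follows that $Y=Y(0)$ is full, and it has the required properties. \hfill$\Box$

\subsection{Proof of Proposition \ref{rational}}

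\noindent Let $w$ be the measure and fix a prime $p$. Choose integers $q_k$ that tend to $1$ in $\Z_p$ and to $0$ in $\Z_{p'}$ for every prime $p'\neq p$. For $t\in\Q^d/\Z^d$, the point $q_kt$ is eventually the $p$-primary component of $t$. The image $w_p$ of $w$ under this component satisfies $\widehat w_p(x)=\lim_k\widehat w(q_kx)$, so it is isotropic. Moreover, $\widehat w_p$ extends continuously to $\Z_p^d$.

Let $u\in\Z_p^d$ be null and let $n\geqslant1$. By Lemma \ref{orth}$(ii)$ there is $g\in\Gamma$ with $gu\in p^n\Z_p^d$. Choose $x\in\Z^d$ divisible by the prime-to-$p$ part of a common denominator of the entries of $g$, and so close to $u$ that $x-u$ and $g(x-u)$ lie in $p^n\Z_p^d$. Then $gx\in p^n\Z^d$ and $\widehat w_p(x)=\widehat w_p(gx)$. Letting $n\to\infty$ gives $\widehat w_p(u)=\widehat w_p(0)$. Since $w_p$ is positive, each of its atoms $t\in\Z[1/p]^d/\Z^d$ satisfies $t\cdot u\in\Z_p$. This holds for every null $u\in\Z_p^d$, hence on the $\Z_p$-module that these vectors generate. That module is stable under permutations and sign changes of the coordinates.

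If $p$ is odd, $1+a^2+b^2=0$ is solvable modulo $p$, hence in $\Z_p$. Changing the first sign of $(1,a,b,0,\dots,0)$ shows that the module contains $2\be_1$. So it is $\Z_p^d$, and $t=0$. If $p=2$ and $d\geqslant5$, the vector $(2,1,1,1,\sqrt{-7},0,\dots,0)\in\Z_2^d$ is null. Exchanging its first two coordinates shows that the module contains $\be_1-\be_2$, hence all the $\be_i\pm\be_j$. So $t\in\{0,t_*\}$. \hfill$\Box$

\subsection{Proof of Theorem \ref{main}}

\noindent\textit{The scalar case.} By Lemma \ref{inv}$(ii)$ we may assume that $\mu$ is singular. With $z$ as in Proposition \ref{centre}, put $y(\omega)=\omega-z(\omega)$. This function is $\Q^d$-periodic and satisfies $y(g\omega)=gy(\omega)$ for $g\in\Gamma$. For $t\in\Q^d/\Z^d$, let $\Lambda_t$ be the image under $y$ of the restriction of $\mu$ to $\{\omega\in\T^d:z(\omega)\equiv t\bmod\Z^d\}$. Then $\mu$ is the sum over $t$ of the images of $\Lambda_t$ under $y\mapsto t+y$. For $x\in\Z^d$, define a complex measure on $\R^d$ by
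\[
\Lambda^x=\sum_t\e(x\cdot t)\,\Lambda_t .
\]
Apply Lemma \ref{inv}$(iii)$ to $F=f(y)\,\e(-x\cdot y)$, with $f$ bounded and Borel. This gives
\begin{equation}\label{Lambda}
\Lambda^{gx}=g_*\Lambda^x\qquad(g\in\Gamma,\ x\in\Z^d,\ gx\in\Z^d).
\end{equation}

We claim that $\Lambda^x$ is invariant under $O(d,\R)$. Let $v\in\Q^d\setminus\{0\}$, choose a nonzero $x'\in\Z^d$ orthogonal to $v$, and put $x_n=x+n!\,x'$. For each $t$ we eventually have $\e(x_n\cdot t)=\e(x\cdot t)$, so $\Lambda^{x_n}\to\Lambda^x$ in total variation. The orthogonal projection $v_n$ of $v$ on $x_n^\perp$ is rational and tends to $v$. The reflection $s_{v_n}$ fixes $x_n$, so it preserves $\Lambda^{x_n}$ by \eqref{Lambda}. In the limit, $s_v$ preserves $\Lambda^x$. Rational reflections generate a dense subgroup of $O(d,\R)$, and the claim follows. Together with \eqref{Lambda}, it shows that $\Lambda^x$ depends only on $|x|$.

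For a Borel set $D\subset\R^d$, the function $x\mapsto\Lambda^x(D)$ is the Fourier transform of $w_D=\sum_t\Lambda_t(D)\delta_t$. So $w_D$ is isotropic and does not change when $D$ is rotated. The first property and Proposition \ref{rational} give $\Lambda_t=0$ for $t\notin\D_d$. The second shows that each $\Lambda_t$ is rotation invariant. Let $G_t$ be the image of $\Lambda_t$ under $y\mapsto|y|$. Then \eqref{rep} and condition $(ii)$ hold. An absolutely continuous part of $G_t$ would produce an absolutely continuous part of $\mu$, so condition $(i)$ holds too. Uniqueness follows from Lemma \ref{separate}.

\medskip

\noindent\textit{The matrix case.} For $a\in\R^m$, the scalar measure $a^T\mu a$ is isotropic, with Lebesgue decomposition $a^T\mu_{ac}a+a^T\mu_sa$. By polarization, $\mu_{ac}$ and $\mu_s$ are isotropic, and \eqref{rep} holds with singular, real symmetric matrix-valued measures $G_t$ that satisfy $(ii)$. By Lemma \ref{separate}, these measures are unique and $a^TG_ta$ is the positive measure found above for $a^T\mu a$. So $G_t$ is positive semidefinite and $(i)$ holds.

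\medskip

\noindent\textit{The converse.} Under $(i)$, the measure \eqref{rep} is finite, positive semidefinite and, by Lemma \ref{separate}, singular. Its Fourier transform is
\[
x\longmapsto\int_{[0,\infty)}\Omega_d(2\pi r|x|)\sum_t\e(t\cdot x)\,G_t(dr).
\]
By $(ii)$ this depends only on $|x|$. It is then even, hence real, and so it is an isotropic covariance function. For $d\geqslant5$, condition $(ii)$ holds automatically because $\e(t_*\cdot x)=(-1)^{|x|^2}$. \hfill$\Box$

\subsection{Proofs of the corollaries}

\noindent\textit{Proof of Corollary \ref{wold}}. Write $U_\bi=\int\e(\bi\cdot\omega)\,\zeta(d\omega)$ for the spectral representation of $U$. Apply Lemma \ref{separate} with a set $N$ that carries all the $G_t$, and write each $\omega\in\Sigma_t$ as $t+y(\omega)$ with $y(\omega)\in\Sigma$. Put
\[
W_t(s)=\int_{\Sigma_t}\e\big(s\cdot y(\omega)\big)\,\zeta(d\omega),\qquad s\in\R^d,
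\]
and let $A_\bi$ be the integral of $\e(\bi\cdot\omega)$ against $\zeta$ over the complement of $\bigcup_{t\in\D_d}\Sigma_t$. The domains of integration are disjoint. The restriction of $\mu$ to $\Sigma_t$ is $\int\sigma_{t,r}\,G_t(dr)$, and its restriction to the complement of the union is $\mu_{ac}$. This gives the decomposition and the covariances. The coordinates of a spectral integral lie in the closed linear span of the coordinates of $U$. Finally, $\Sigma=-\Sigma$ gives $\overline{W_t}=W_{-t}$, and $t=-t$ for $t\in\{0,t_*\}$. \hfill$\Box$

\bigskip

\noindent\textit{Proof of Corollary \ref{density}}. A positive semidefinite matrix-valued measure vanishes on a set when its diagonal entries do, so we may work with scalar processes. As there are no atoms, only radii $r>0$ occur in \eqref{rep}. For $r>0$, the measure $\sigma_{t,r}$ vanishes on sets of dimension less than $d-1$, and its projection on the first $d-1$ coordinates is absolutely continuous. This proves $(i)$ and $(ii)$.

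The spectral measure of a product of independent centered processes is the convolution of their spectral measures. Let $r,r'>0$ and let $\Theta'$ be an independent copy of $\Theta$. The vector $r\Theta+r'\Theta'$ is rotation invariant and its norm has a density. Hence $\sigma_{t,r}*\sigma_{t',r'}$ is absolutely continuous. So is any convolution with an absolutely continuous measure, and $(iii)$ follows. \hfill$\Box$

\begin{thebibliography}{99}

\bibitem{bf} B. Bekka, C. Francini, Characters of algebraic groups over number fields, arXiv:2002.07497.

\bibitem{bcr} C. Berg, J. P. R. Christensen, P. Ressel, \textit{Harmonic Analysis on Semigroups}, Springer, 1984.

\bibitem{bernstein} S. N. Bernstein, On a property characterizing the Gaussian law, \textit{Trudy Leningrad. Politekhn. Inst.} 3 (1941), 21--22.

\bibitem{crum} M. M. Crum, On positive-definite functions, \textit{Proc. London Math. Soc.} (3) 6 (1956), 548--560.

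\bibitem{ebn} J. R. Ebende Penda, S. Bouka, G. M. Nkiet, Variable selection in multivariate regression model for spatially dependent data, arXiv:2305.12657.

\bibitem{ek} M. Einsiedler, A. Katok, Invariant measures on $G/\Gamma$ for split simple Lie groups, \textit{Comm. Pure Appl. Math.} 56 (2003), 1184--1221.

\bibitem{el} M. Einsiedler, E. Lindenstrauss, Rigidity properties for commuting automorphisms on tori and solenoids, arXiv:2101.11120.

\bibitem{fv} J. Frisch, I. Vigdorovich, Stationary measures on compact abelian groups, arXiv:2612.45462.

\bibitem{furman} A. Furman, A survey of measured group theory, in \textit{Geometry, Rigidity, and Group Actions}, University of Chicago Press, 2011.

\bibitem{furstenberg} H. Furstenberg, A note on Borel's density theorem, \textit{Proc. Amer. Math. Soc.} 55 (1976), 209--212.

\bibitem{gs} T. Gneiting, Z. Sasv\'ari, The characterization problem for isotropic covariance functions, \textit{Math. Geol.} 31 (1999), 105--111.

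\bibitem{host} B. Host, Nombres normaux, entropie, translations, \textit{Israel J. Math.} 91 (1995), 419--428.

\bibitem{ioana} A. Ioana, Cocycle superrigidity for profinite actions of property (T) groups, \textit{Duke Math. J.} 157 (2011), 337--367.

\bibitem{kakutani} S. Kakutani, On equivalence of infinite product measures, \textit{Ann. of Math.} 49 (1948), 214--224.

\bibitem{msw} A. Magyar, E. M. Stein, S. Wainger, Discrete analogues in harmonic analysis: spherical averages, \textit{Ann. of Math.} 155 (2002), 189--208.

\bibitem{mattila} P. Mattila, \textit{Geometry of Sets and Measures in Euclidean Spaces}, Cambridge University Press, 1995.

\bibitem{mautner} F. I. Mautner, Geodesic flows on symmetric Riemann spaces, \textit{Ann. of Math.} 65 (1957), 416--431.

\bibitem{omeara} O. T. O'Meara, \textit{Introduction to Quadratic Forms}, Springer, 1963.

\bibitem{rudolph} D. J. Rudolph, $\times2$ and $\times3$ invariant measures and entropy, \textit{Ergodic Theory Dynam. Systems} 10 (1990), 395--406.

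\bibitem{schoenberg} I. J. Schoenberg, Metric spaces and completely monotone functions, \textit{Ann. of Math.} 39 (1938), 811--841.

\end{thebibliography}

\end{document}
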